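# Exponential Worst-Case Error of Sequentially Truncated Small-Block Krylov Tucker Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Wang, Hou and Wang accelerate tensor recovery with a sequentially truncated higher-order SVD whose factors come from small-block randomized Krylov iteration. They state that its error is at most $(1+\varepsilon)\sqrt d$ times the optimum, after a number of iterations determined by the singular value gaps of the input unfoldings. We disprove this statement and give a nearly exact replacement. In exact arithmetic, for order $d\ge3$, relative gaps at least $g$, and iterations run to completion, the worst-case error ratio lies between $(2g-g^2)^{-(d-1)/2}$ and $1/(1-g)$ times this number. Enlarging the blocks by an integer factor $m$ restores a ratio $O(\sqrt d)$ if and only if $d(1-g)^{2m}=O(1)$. For the original block size and $g\le1/32$, a single tensor forces exponential error in every processing order. For iteration counts proportional to the ranks, the fixed-order lower bound also holds with high probability on an open set of tensors. In contrast, the non-sequential algorithm keeps the factor $\sqrt d$.

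## I. Introduction

Tucker compression is a common first step in processing large high-order tensors. In the recovery framework of Qin et al. [1], an expensive thresholding operation is applied to a small Tucker core. Their fixed-rank compression method, R-STHOSVD-BKI, truncates one mode at a time. It computes each factor by Krylov iteration with a block that may be smaller than the target rank. Its stated guarantee [1, Thm. III.1] is that, with probability at least $1-\delta$,

$$\|\mathcal X-\hat{\mathcal X}\|_F\le(1+\varepsilon)\sqrt d\,\mathrm{OPT}\quad\text{for}\quad q_v=O\Big(\frac{r_v-b_v}{\sqrt\varepsilon}\log\frac1{g_{\min,b_v}(X_{(v)})}+\frac1{\sqrt\varepsilon}\log\frac{n_v}{\delta\varepsilon}\Big).\tag{1}$$

Here $n_v,r_v,b_v,q_v$ are the size, rank, block size and iteration count in mode $v$, and OPT is the best error at the given multilinear rank.

Earlier work falls into two branches. The first concerns Tucker approximation. The truncated higher-order SVD (THOSVD) [2] and its sequential version (STHOSVD) [3] both achieve the factor $\sqrt d$. Their oversampled randomized versions also share a common bound [4]. Fahrbach and Ghadiri [5] proved that $\sqrt d$ is tight for exact STHOSVD when $d\ge3$. This is the strongest earlier lower bound we know for such sequential methods.

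The second branch concerns small-block Krylov iteration for matrices. Meyer, Musco and Musco [6] showed that its cost depends only logarithmically on the singular value gaps. Chen et al. [7] improved the dependence on the block size, and [8], [9] study the dependence on higher-order gaps.

These two branches do not combine as (1) suggests. The matrix theorems need a gap in the matrix on which the iteration runs, and after the first truncation this is no longer an unfolding of the input. A small truncation error can close a gap in the next mode. The iteration then misses a large component, and that loss can close a still larger gap. The main contributions are as follows.

1) We prove that this effect can multiply the squared error by $1/(2g-g^2)$ in every mode after the first. An upper bound with explicit iteration counts has the same base.

2) We determine how much the blocks must be enlarged to recover $O(\sqrt d)$. For fixed $g$, a factor logarithmic in $d$ is necessary and sufficient.

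3) We show that exponential growth survives the best choice of processing order when $g\le1/32$. For iteration counts proportional to the ranks, it also survives sufficiently small perturbations of the input.

All results are in exact arithmetic. In the lower bounds, the construction chooses the sizes and ranks. Proofs are collected in the Appendix.

## II. Notations and Preliminaries

Let $\mathcal X\in\mathbb R^{n_1\times\cdots\times n_d}$ have unfoldings $X_{(v)}$, and put $\Delta_v^2=\sum_{i>r_v}\sigma_i^2(X_{(v)})$. By the Eckart–Young theorem, $\Delta_v\le\mathrm{OPT}$.

**Algorithm 1** (R-STHOSVD-BKI [1], in projector form). Set $\mathcal X^{(0)}=\mathcal X$. For $v=1,\dots,d$:

1. Let $A$ be the mode-$v$ unfolding of $\mathcal X^{(v-1)}$, and let $M=AA^T$.
2. Draw a standard Gaussian matrix $G$ with $b_v$ columns and form $\mathcal K=\operatorname{range}[AG,MAG,\dots,M^{q_v}AG]$.
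3. Let $P_v$ project onto the $r_v$ leading Ritz vectors of $M$ in $\mathcal K$, and set $\mathcal X^{(v)}=\mathcal X^{(v-1)}\times_vP_v$.

Return $\hat{\mathcal X}=\mathcal X^{(d)}$.

If $\dim\mathcal K<r_v$, we project onto $\mathcal K$. Our lower bounds do not rely on this convention. Note that $AG$ has the law of $M^{1/2}H$, where $H\in\mathbb R^{n_v\times b_v}$ is standard Gaussian. We call a run *saturated* if $q_v\ge n_v$ for all $v$, so that further iterations change nothing. The following fact is classical.

**Lemma II.1.** If $M$ has at most $q_v+1$ distinct nonzero eigenvalues, then $\mathcal K$ is a direct sum of subspaces of the corresponding eigenspaces. Almost surely, an eigenvalue of multiplicity $N$ contributes $\min(N,b_v)$ dimensions.

**Definition II.1** (Gap [1], [6]). Let $\sigma_1\ge\dots\ge\sigma_r>0$ be the leading singular values of a matrix. For each $i\le r$, discard the $s-1$ smallest of the numbers $|\sigma_i-\sigma_j|/\sigma_j$ with $j\le r$ and $j\ne i$. The gap $g_{\min,s}$ is the least remaining number, over all $i$.

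Fix $g\in(0,1)$ and write $\theta=(1-g)^2$. Applying the definition at index $i+s$ shows that $g_{\min,s}\ge g$ implies

$$\sigma_{i+s}^2\le\theta\,\sigma_i^2\qquad(i+s\le r).\tag{2}$$

Conversely, $g_{\min,s}\ge g$ holds if the values $\sigma_1^2,\dots,\sigma_r^2$ have multiplicity at most $s$ and successive distinct values have ratio at most $\theta$.

**Definition II.2** (Worst-case ratio). Let $m\ge1$ be an integer. An instance is *$(g,m)$-admissible* if each mode has an integer $s_v\ge1$ with $ms_v\le b_v\le r_v$ and $g_{\min,s_v}(X_{(v)})\ge g$. Let $\kappa_d(g,m)$ be the least constant such that saturated runs satisfy $\|\mathcal X-\hat{\mathcal X}\|_F\le\kappa_d\,\mathrm{OPT}$ almost surely on every admissible instance.

The setting of (1) is $m=1$. The growth of $\kappa_d$ is governed by

$$c=c(g,m)=1+\max_{k>m}\frac{k-m}{W_k},\qquad W_k=\sum_{i=0}^{k-1}(\theta^{-i}-1).\tag{3}$$

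Call an integer $k>m$ *feasible* if $m\le\sum_{i=0}^{k-1}\theta^i$.

**Lemma II.2.** We have $1+\theta^m/e\le c\le1/(1-\theta^m)$, and $c(g,1)=1/(2g-g^2)$. If $m(1-\theta)<1$, a feasible $k$ exists. If $m=1$ or $m(1-\theta)\le1/2$, every maximizer in (3) is feasible.

## III. Error Bound Analysis

### A. Matching Upper and Lower Bounds

**Theorem III.1.** There is an absolute constant $C$ with the following property. Let the instance be $(g,m)$-admissible, let $\varepsilon,\delta\in(0,1)$, and suppose that

$$q_v\ge\frac C{\sqrt\varepsilon}\Big(r_v\log\frac{2dr_v}{\varepsilon g}+\log\frac1\delta\Big)\quad\text{for all }v.$$

Then, with probability at least $1-\delta$,

$$\|\mathcal X-\hat{\mathcal X}\|_F^2\le(1+\varepsilon)^2\sum_{v=1}^dc^{\,d-v}\Delta_v^2 .$$

If every $P_v$ is instead computed from $X_{(v)}$, as in THOSVD, the bound improves to $(1+\varepsilon)\sum_v\Delta_v^2$.

**Theorem III.2.** Let $d\ge3$, $s\ge1$ and $\xi>0$. Suppose that $m=1$ or $m(1-\theta)\le1/2$. There is a $(g,m)$-admissible instance with all $s_v=s$, all $b_v=ms$ and $\mathrm{OPT}>0$, on which a saturated run almost surely gives

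$$\|\mathcal X-\hat{\mathcal X}\|_F^2\ge(c^{\,d-1}-\xi)\,\mathrm{OPT}^2 .$$

Consequently,

$$c^{\,d-1}\le\kappa_d^2\le\frac{c^d-1}{c-1}.$$

If only $m(1-\theta)<1$ is assumed, the lower bound holds with some base $\gamma(g,m)>1$ in place of $c$.

**Remark III.1.** For $m=1$ this gives

$$(2g-g^2)^{-(d-1)/2}\le\kappa_d(g,1)\le\frac{(2g-g^2)^{-(d-1)/2}}{1-g}.$$

The iteration counts in (1) tend to infinity as $\varepsilon\to0$, so they eventually saturate any fixed instance. Hence (1) fails for every $d\ge3$, already with gaps of at least $1/3$. Taking $s=1$ shows that repeated leading singular values in the input are not needed. The two theorems also separate the small-block versions of STHOSVD and THOSVD exponentially.

For $g=0.1$ and $m=1$, the formulas give the following values.

| $d$ | $\sqrt d$ | Lower bound on $\kappa_d$ | Upper bound on $\kappa_d$ |
|---|---|---|---|
| 3 | 1.73 | 5.26 | 5.83 |
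| 4 | 2.00 | 12.07 | 13.41 |
| 5 | 2.24 | 27.70 | 30.78 |

### B. The Block Size Needed for a Square-Root Bound

**Theorem III.3.** Let $d\ge3$, $g\in(0,1)$ and $m\ge1$, and put $\omega=d(1-g)^{2m}$. Then $\kappa_d^2\ge d\omega/33$. If $\omega\le d/2$, then also $\kappa_d^2\le d\,e^{2\omega}$.

Hence, as $d\to\infty$ with $g$ and $m$ allowed to vary, $\kappa_d=O(\sqrt d)$ if and only if

$$m\ge\frac{\log d-O(1)}{2\log(1/(1-g))}.$$

### C. Processing Order and Perturbations

In this subsection $m=1$, so $c=1/(2g-g^2)$.

**Theorem III.4.** Let $d\ge3$, $b\ge1$ and $g\le1/32$. There is one $(g,1)$-admissible instance, with all block sizes $b$ and $\mathrm{OPT}>0$, such that a saturated run in each of the $d!$ processing orders almost surely gives

$$\|\mathcal X-\hat{\mathcal X}\|_F\ge(\sqrt c-2)^{d-3}\,\mathrm{OPT}.$$

**Theorem III.5.** Let $d\ge3$, $b\ge1$, $g\in(0,1)$, $Q\ge2$ and $\xi\in(0,1)$. There are sizes, ranks and a nonempty open set of tensors, all $(g,1)$-admissible with block size $b$, with the following property. For every tensor in the set and all iteration counts with $2r_v\le q_v\le Q(r_v+\log n_v)$,

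$$\Pr\big[\|\mathcal X-\hat{\mathcal X}\|_F^2\ge(c^{\,d-1}-\xi)\,\mathrm{OPT}^2\big]\ge1-\xi .$$

**Remark III.2.** The saturated examples use exact ties created by truncation. Theorem III.5 shows that, for iteration counts of the order in (1) with fixed $g,\varepsilon,\delta$, failure is not confined to a null set. The open set may be extremely small. We make no claim about floating-point runs, where rounding can reveal repeated singular values [10], or about the fixed-precision algorithm of [1].

## IV. Construction of Hard Tensors

The Krylov space keeps a random part of a tied eigenspace. The difficulty is to make this random loss produce an exact tie in the next mode. We therefore reduce Algorithm 1 to a process on nonnegative arrays, in which the total loss from a tie is deterministic. Throughout this section, $d\ge3$ and $b=ms$.

### A. Mass Arrays and Their Lifts

For $v=2,\dots,d$, let $\Sigma_v$ be a finite alphabet, divided into *head* and *tail* symbols. A *mass array* is a nonnegative function on the words in $\Sigma_2\times\dots\times\Sigma_d$.

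We use a main array $w$ and a *seed* array $w^0$. The pair is *separated* if, in every marginal of $w+w^0$, the head masses are positive, exceed the tail masses, and have successive ratios at most $\theta$ when sorted decreasingly.

**Definition IV.1** (Lift). Replace every symbol by $s$ *array coordinates*. Spread the mass of each word evenly over its $s^{d-1}$ cells. Take a large integer $L$, and give each cell $x$ of positive mass its own *label* $l\le L$, which is an index of mode 1.

Each mode $v\ge2$ also receives *anchor coordinates* $z_1,\dots,z_L$ and $N=L(L-1)$ *padding coordinates*. Put $\Lambda_l=\Lambda\theta^{-2l}$. The nonzero entries of the lift are as follows.

- Every slice $l\le L$ has the entry $\sqrt{\Lambda_l}$ at $(z_l,\dots,z_l)$. If $l$ labels $x$, it also has the entry $\sqrt{w(x)}$ at $x$.
- If $l$ labels $x$ and $w^0(x)>0$, an additional *seed slice* has the entry $\sqrt{w^0(x)}$ at $x$ and the entry $-\sqrt{w^0(x)w(x)/\Lambda_l}$ at $(z_l,\dots,z_l)$.
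- For each $v\ge2$ and each ordered pair $l\ne l'$, slice $l$ has one entry with its own padding coordinate in mode $v$ and the coordinate $z_{l'}$ in the remaining modes. For fixed $v$, these entries have squares $\tau_v,2\tau_v,\dots,N\tau_v$.

The ranks are $r_1=L$ and $r_v=L+sh_v$, where $h_v$ is the number of head symbols in mode $v$.

**Lemma IV.1.** Let $(w,w^0)$ be separated, and let $\xi,\mu_0>0$. Take $L$ large, then $\Lambda$ large and all $\tau_v>0$ small. Then:

(a) The lift is $(g,m)$-admissible, and $\mathrm{OPT}>0$.

(b) Choose any $h_v$ symbols in each mode. Then $\mathrm{OPT}^2$ is at most $\xi$, plus the mass of $w^0$, plus the $w$-mass of the words that use an unchosen symbol.

Now consider a saturated run in any order, with mode 1 first if $w^0\ne0$. Suppose that whenever a mode $v\ge2$ is reached, all its current symbol masses are at least $\mu_0$ and its head symbols outweigh its tail symbols. Then, almost surely:

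(c) The mode-1 step deletes $w^0$ and leaves $w$ unchanged.

(d) A step in mode $v\ge2$ multiplies the mass of each word by a factor $\phi_i\in[0,1]$ that depends only on its mode-$v$ symbol $i$. For every maximal class $I$ of head symbols with equal current mass,

$$\sum_{i\in I}\phi_i=\min(|I|,m).$$

If no class has more than $m$ symbols, every tail symbol has $\phi_i=0$.

(e) The squared error is at least the total mass lost.

### B. Three Arrays

Every alphabet below contains a neutral head symbol $*$. We add to $w$ the word $(*,\dots,*)$, with mass greater than $1/\theta$ times all other mass, including the seed. Thus $*$ is always the unique heaviest symbol and has $\phi_*=1$.

Write $\mathbf 1_i$ for the unit mass at symbol $i$. For $k>m$, let $\pi$ be the probability vector on $\{0,\dots,k-1\}$ given by $\pi_i=(\theta^{-i}-1)/W_k$.

**Construction 1** (for Theorem III.2). Let $k$ be feasible. Every alphabet is $\{*,0,\dots,k-1\}$, with no tail symbols. Set

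$$\gamma=1+\frac{k-m}{W_k},\qquad t_v=\frac{\gamma^{v-2}}{W_k},\qquad \alpha_2=0,\qquad\alpha_v=mt_{v-1}\quad(v>2),$$

and $f_v(i)=t_v-\alpha_v\pi_i$ for $0\le i<k$. The seed is $w^0=\pi^{\otimes(d-1)}$. Apart from the neutral word, $w$ is the sum of

$$w_v=\mathbf 1_*^{\otimes(v-2)}\otimes f_v\otimes\pi^{\otimes(d-v)},\qquad v=2,\dots,d.$$

For example, take $d=3$, $m=1$, $k=2$ and $\theta=4/5$. Deleting the unit seed changes the mode-2 masses from $(4,5)$ to $(4,4)$, so the second step loses mass 4. The mode-3 masses have then changed from $(20,25)$ to $(20,20)$, so the third step loses 20. The total loss is 25, while $\mathrm{OPT}^2$ is about 1.

**Construction 2** (for Theorem III.3). Let $k$ maximize (3), let $h=\lfloor(d-1)/2\rfloor$, and let $w^0=0$. The *early* modes $2,\dots,h+1$ have head symbols $*,\mathsf Z$ and a tail symbol $\mathsf T$. The remaining, *late*, modes have head symbols $*,0,\dots,k-1$. The array consists of:

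- mass $1+\xi$ on the word with $\mathsf Z$ in all early modes and $*$ in all late modes;
- for each early $v$, a unit mass with $\mathsf T$ in mode $v$, $*$ in the other early modes, and independent $\pi$-distributed symbols in the late modes;
- for each late $v$ and each $i<k$, mass $h/W_k$ on the word with $i$ in mode $v$ and $*$ elsewhere.

The competition between $\mathsf Z$ and $\mathsf T$ in the early modes is the idea of Fahrbach and Ghadiri [5].

**Construction 3** (for Theorem III.4). Let $m=1$, $c\ge16$ and $w^0=0$. Put $p=2/\sqrt c$ and $\beta=(\sqrt c-2)^2$. Every mode has head symbols $*$ and $\mathsf A_l,\mathsf B_l$ for $2\le l\le d-1$, and one tail symbol $\mathsf A_1$. With the conventions $\mathsf B_1=\mathsf A_d=*$, include the arrays

$$U_l=\beta^{l-1}\Big(\tfrac p2\mathbf 1_{\mathsf A_l}+\tfrac p2\mathbf 1_{\mathsf B_l}+(1-p)\mathbf 1_{\mathsf A_{l+1}}\Big)^{\otimes(d-1)},\qquad1\le l\le d-1.$$

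Put $y_l=(1-p)\beta^{l-2}$. For each mode and each $2\le l\le d-1$, add two *filler* words, with $\mathsf A_l$ or $\mathsf B_l$ in that mode and $*$ elsewhere. Their masses are $y_l$ and $(2-1/\sqrt c)y_l$, respectively.

## V. Conclusions and Future Work

Gaps in the input unfoldings do not give small-block STHOSVD a $\sqrt d$ guarantee. In exact arithmetic its worst-case ratio is exponential in the order, and for $m=1$ we have determined it within the factor $1/(1-g)$. The square-root bound is recovered by working with the original unfoldings, or by enlarging the blocks as in Theorem III.3. It remains open to remove the factor $1/(1-g)$, and to decide whether the growth stays exponential when $m(1-\theta)\ge1$.

## Appendix: Proofs

### A. Proofs of Lemmas II.1 and II.2

*Lemma II.1.* Let $\Pi_\mu$ be the spectral projectors of $M$. Lagrange interpolation at the nonzero eigenvalues gives $\mathcal K=\bigoplus_{\mu>0}\operatorname{range}(\Pi_\mu H)$. A Gaussian matrix has full rank almost surely. ∎

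*Lemma II.2.* The maximum in (3) is attained because $W_k$ grows exponentially. The inequality $W_k\ge(k-m)(\theta^{-m}-1)$ gives the upper bound, with equality for $m=1$ and $k=2$.

For the lower bound, let $j=\lfloor1/(1-\theta)\rfloor$. Since $W_{m+j}\le\theta^{1-m-j}/(1-\theta)$,

$$c-1\ge\theta^m\,j(1-\theta)\theta^{j-1}\ge\theta^m\Big(\frac j{j+1}\Big)^j\ge\frac{\theta^m}e .$$

The middle step holds because $jx(1-x)^{j-1}$ increases on $[0,1/j]$.

Feasibility means $m(1-\theta)\le1-\theta^k$. It holds for large $k$ if $m(1-\theta)<1$, and for all $k$ if $m=1$.

Now let $m(1-\theta)\le1/2$, and let $k$ be a maximizer. The case $\theta^k\le1/2$ is immediate. Otherwise put $u=\theta^{k/2}$, so that $u(1+u)>1$. Comparing $k$ with $k+1$ in (3) gives $(k-m)(\theta^{-k}-1)\ge W_k$. The AM–GM inequality gives $\sum_{j=1}^{k-1}\theta^j\ge(k-1)u$. Therefore

$$m\le\sum_{j=1}^k\frac{1-\theta^j}{1-\theta^k}\le1+\frac{k-1}{1+u}\le1+(k-1)u\le\sum_{i=0}^{k-1}\theta^i.\qquad∎$$

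### B. Proof of Theorem III.1

Consider one step and omit the subscript $v$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $M$, and put $R=\sum_{i>r}\mu_i$. For $0<\eta\le\varepsilon/r$, define

$$J=\{j\le r:\ j+b>r\ \text{ or }\ \mu_{j+b}\le(1-\eta)\mu_j\}.$$

The first lemma adapts the interpolation argument of [6] to a matrix with no gap assumption. We do not optimize its iteration count.

**Lemma A.1.** If $q\ge C'\varepsilon^{-1/2}\big(r\log(3/\eta)+\log(1/\delta)\big)$ for a suitable absolute constant $C'$, then with probability at least $1-\delta$,

$$\operatorname{tr}(PM)\ge\sum_{j\in J}\mu_j-\varepsilon R .$$

*Proof.* Take $M$ diagonal, let $h_i^T$ be the rows of $H$, and put $a=\varepsilon R/r$. Fix $j\in J$ with $\mu_j>a$, and define

$$N_j=\{i\le r:\ i\ne j,\ (i>j\text{ or }i\in J),\ |\mu_i-\mu_j|<\eta\mu_j/2\},$$

$$Z_j=\{i\le2r:\ |\mu_i-\mu_j|\ge\eta\mu_j/2\}.$$

We claim that $|N_j|\le b-1$. The least element $j'$ of $N_j\cup\{j\}$ lies in $J$. Hence every $i$ with $j'+b\le i\le r$ satisfies

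$$\mu_i\le(1-\eta)(1+\eta/2)\mu_j\le(1-\eta/2)\mu_j,$$

and lies outside $N_j\cup\{j\}$. This proves the claim.

Choose a unit vector $u\in\mathbb R^b$ orthogonal to $h_i$ for all $i\in N_j$, depending only on those rows. With $T_n$ the Chebyshev polynomial of degree $n=q-2r$, set

$$\psi(x)=\frac{T_n(2(1+\varepsilon)x/\mu_j-1)}{T_n(1+2\varepsilon)}\prod_{i\in Z_j}\frac{x-\mu_i}{\mu_j-\mu_i},\qquad y^{(j)}=\frac{\psi(M)M^{1/2}Hu}{\sqrt{\mu_j}\,h_j^Tu}\in\mathcal K .$$

Then $y^{(j)}_j=1$, and $y^{(j)}_i=0$ for every other $i\le r$ with $i>j$ or $i\in J$.

Consider $i>r$ with $\mu_i<\mu_j-a$. If $i\le2r$, then $a\ge\eta\mu_i$, so $\mu_j>(1+\eta)\mu_i$ and $i\in Z_j$. If $i>2r$, then $\mu_i\le R/r$, so $\mu_j>(1+\varepsilon)\mu_i$. In both cases,

$$|\psi(\mu_i)|\le\zeta:=2(1+\sqrt\varepsilon)^{-n}(3/\eta)^{2r}.$$

The variables $h_j^Tu$ and $h_i^Tu$ for $i>r$ are standard Gaussian. With probability at least $1-\delta/r$, we have both $|h_j^Tu|\ge\delta/(2r)$ and $\sum_{i>r}\mu_i(h_i^Tu)^2\le2rR/\delta$. In that event, the choice of $q$ gives

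$$\mu_j\sum_{i>r:\ \mu_i<\mu_j-a}(y_i^{(j)})^2\le\zeta^2(2r/\delta)^3R\le a/r.\tag{4}$$

By a union bound, (4) holds for all such $j$ with probability at least $1-\delta$.

List these indices as $j_1<j_2<\cdots$. Let $y=\sum_{t\le l}x_ty^{(j_t)}$ and $\nu=\mu_{j_l}-a$. Then $y_{j_t}=x_t$, and $y_i=0$ for $j_l<i\le r$. By Cauchy–Schwarz and (4),

$$y^T(M-\nu I)y\ge a\|x\|^2-\nu\sum_{i>r:\ \mu_i<\nu}y_i^2\ge0 .$$

So the $l$-th Ritz value is at least $\mu_{j_l}-a$. Sum over $l$. Each omitted index of $J$ has $\mu_j\le a$, so the total deficit is at most $ra=\varepsilon R$. ∎

The second lemma bounds the eigenvalues outside $J$ by the energy already removed.

**Lemma A.2.** Let $\lambda_1\ge\dots\ge\lambda_r$ satisfy $\lambda_i\ge\mu_i$ and $\lambda_{i+s}\le\theta\lambda_i$. If $b\ge ms$ and $r\eta<g$, then

$$\sum_{j\le r,\ j\notin J}\mu_j\le\frac{c-1}{1-r\eta/g}\sum_{i\le r}(\lambda_i-\mu_i).$$

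*Proof.* Merge intersecting index windows $[j,j+b]$, for $j\le r$ outside $J$, into disjoint intervals. Consider one interval, with $N$ elements, last index $l$ and largest value $\mu$. It contains at most $N-ms$ indices outside $J$, so it contributes at most $(N-ms)\mu$ to the left side.

Chaining its windows gives $\mu_l\ge(1-\eta)^r\mu\ge(1-r\eta)\mu$. Put $x_i=\theta^{-\lfloor i/s\rfloor}$. For $s\le i<N$ we have $x_i\le(x_i-1)/g$, and hence

$$\lambda_{l-i}-\mu_{l-i}\ge\big((1-r\eta)x_i-1\big)\mu\ge(1-r\eta/g)(x_i-1)\mu .$$

The outer inequality also holds for $0\le i<s$, where $x_i=1$.

It remains to check that $N-ms\le(c-1)\sum_{i<N}(x_i-1)$. When $N$ is a multiple of $s$, this follows from (3). Between consecutive multiples, both sides are affine in $N$. Summing over the intervals finishes the proof. ∎

To prove the theorem, let

$$E_v=\|\mathcal X-\mathcal X^{(v)}\|_F^2=\|\mathcal X\|_F^2-\|\mathcal X^{(v)}\|_F^2 .$$

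Condition on the steps before $v$, and put $\lambda_i=\sigma_i^2(X_{(v)})$. We have $M=X_{(v)}\Pi X_{(v)}^T$ for an orthogonal projector $\Pi$. Hence $\mu_i\le\lambda_i$, $R\le\Delta_v^2$, and $\sum_i(\lambda_i-\mu_i)=E_{v-1}$.

Apply both lemmas with $\eta=\varepsilon g/(2dr)$ and failure probability $\delta/d$, using (2). This gives

$$E_v\le\Delta_v^2+\sum_{i\le r}(\lambda_i-\mu_i)+\sum_{j\le r,\ j\notin J}\mu_j+\varepsilon R\le(1+\varepsilon)\Delta_v^2+\frac{c\,E_{v-1}}{1-\varepsilon/(2d)}.$$

Iterating and using $(1-\varepsilon/(2d))^{-d}\le1+\varepsilon$ proves the first bound.

For the non-sequential variant, the same estimate with $E_{v-1}=0$ gives $\|\mathcal X-\mathcal X\times_vP_v\|_F^2\le(1+\varepsilon)\Delta_v^2$. The mode projections are commuting orthogonal projectors, so the total squared error is at most the sum of these quantities. ∎

### C. Proof of Lemma IV.1

Take $L>b$ with $N\ge s|\Sigma_v|$ for all $v$.

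*Mode 1.* The slices of the lift are mutually orthogonal. Indeed, only a label slice and its own seed slice overlap, and their two products cancel. For large $\Lambda$, the $L$ label slices are the heaviest, and their squared norms have successive ratios at most $\theta$. By Lemma II.1, a first step in mode 1 deletes exactly the seed slices.

*Other modes.* We maintain the following invariant: every projector already applied in a mode $u\ge2$ preserves the array, anchor and padding subspaces, and is the identity on the anchors. Under this invariant, the Gram matrix of an unprocessed mode $v\ge2$ splits into three blocks.

- **Array rows.** Their columns have array coordinates in the other modes $u\ge2$, and no other rows use these columns. Here we need $d\ge3$. The array part of each mode-1 slice is zero or a rank-one tensor whose mode-$v$ factor is a coordinate vector. So this block is diagonal. The current mass of a cell $x$ is its original mass times $\prod_u\|P_ue_{x_u}\|^2$, over the processed modes $u\ge2$. Each diagonal entry is therefore the current mass of its symbol divided by $s$.
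- **Padding rows.** Each has a single entry, in column $(l,z_{l'},\dots,z_{l'})$ with $l\ne l'$, and no other row uses that column. This block is $\tau_v\operatorname{diag}(1,\dots,N)$.
- **Anchor rows.** This block is $\operatorname{diag}(\Lambda_l)$ plus a matrix that stays bounded as $\Lambda\to\infty$. Its eigenvalues are simple and dominate all others, with successive ratios at most $\theta$.

Applied to the original tensor, this description proves (a). The padding gives $\mathrm{OPT}>0$.

For (b), delete the seed slices, the padding, and the cells that use an unchosen symbol. The result has multilinear rank at most $(r_1,\dots,r_d)$. The deleted anchor and padding entries have arbitrarily small total square.

During the run, the anchor eigenvalues exceed the array eigenvalues, which exceed the padding eigenvalues. By Lemma II.1, $\mathcal K$ contains all anchor and padding coordinates, so $\dim\mathcal K\ge r_v$. The range of $P_v$ is a sum of subspaces of eigenspaces and contains the anchors, which preserves the invariant.

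From each head class $I$, this range contains exactly $s\min(|I|,m)$ dimensions. If no class has more than $m$ symbols, the anchors and head symbols fill all $r_v$ positions. Taking $\phi_i$ to be the average of $\|P_ve\|^2$ over the $s$ coordinate vectors $e$ of symbol $i$ proves (d).

If $w^0=0$, then $n_1=r_1$, and the mode-1 Gram matrix is always $\operatorname{diag}(\Lambda_l)$ plus a bounded matrix. Its spectrum is simple, so $P_1=I$ whenever that mode is processed. This completes (c).

Finally, the array part of the tensor lies in a subspace preserved by all the projections, and the rest of the tensor is orthogonal to it. This gives (e). ∎

### D. Proof of Theorem III.2

Use Construction 1. Feasibility gives

$$\gamma W_k=\sum_{i<k}\theta^{-i}-m\ge m(\theta^{1-k}-1)=m\pi_{k-1}W_k ,$$

so all $f_v$ are nonnegative.

The array $w_v$ has mass $kt_v-\alpha_v$, and $\gamma^{v-2}+kt_v=\gamma^{v-1}+mt_v$. By induction, $w^0,w_2,\dots,w_{v-1}$ have total original mass $\gamma^{v-2}+\alpha_v$. All of them have the factor $\pi$ in mode $v$. Hence symbol $i$ in mode $v$ has original mass

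$$(\gamma^{v-2}+\alpha_v)\pi_i+f_v(i)=t_v\theta^{-i},$$

and the pair is separated.

We claim that, just before step $v\ge2$, the arrays $w^0,w_2,\dots,w_{v-1}$ retain total mass $\alpha_v$, while $w_v,\dots,w_d$ are intact. This holds for $v=2$ by Lemma IV.1(c).

Assume it for $v$. The earlier steps do not alter the factor $\pi$ in mode $v$. Whatever their random outcomes, every symbol $i<k$ therefore has current mass

$$\alpha_v\pi_i+f_v(i)=t_v .$$

These $k$ symbols form one class. By Lemma IV.1(d), they retain total mass $mt_v=\alpha_{v+1}$. The later arrays carry $*$ in mode $v$ and remain intact. This proves the claim.

The total loss is

$$1+\sum_{v=2}^d(k-m)t_v=\gamma^{d-1}.$$

By Lemma IV.1(b), $\mathrm{OPT}^2\le1+\xi'$ with $\xi'$ arbitrarily small. Lemma II.2 supplies a feasible $k$, with $\gamma=c$ in the stated cases. The upper bound on $\kappa_d$ follows from Theorem III.1 by letting $\varepsilon,\delta\to0$. ∎

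### E. Proof of Theorem III.3

Use Construction 2. In an early mode, $\mathsf Z$ has mass $1+\xi$ and $\mathsf T$ has mass 1. In a late mode, symbol $i$ has original mass $h\pi_i+h/W_k=h\theta^{-i}/W_k$. So the array is separated.

Each early step keeps $*$ and $\mathsf Z$ and deletes its own unit mass. After all early steps, the $k$ numbered symbols of each late mode have equal mass $h/W_k$. Each late step therefore loses $(k-m)h/W_k=(c-1)h$, and leaves the words belonging to the other late modes intact.

Choosing $\mathsf T$ instead of $\mathsf Z$ in Lemma IV.1(b) gives $\mathrm{OPT}^2\le1+2\xi$. Letting $\xi\to0$ and using Lemma II.2,

$$\kappa_d^2\ge(c-1)\,h(d-1-h)\ge\frac{\theta^m\,d(d-2)}{4e}\ge\frac{d\omega}{33}.$$

If $\theta^m\le1/2$, Theorem III.1 and Lemma II.2 give $\kappa_d^2\le d(1-\theta^m)^{-d}\le de^{2\omega}$. ∎

### F. Proof of Theorem III.4

Since $g\le1/32$, we have $c\ge16$. Use Construction 3 with $s=b$.

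For $2\le l\le d-1$, the array $U_l$ gives each of $\mathsf A_l,\mathsf B_l$ the mass $(\sqrt c-2)y_l$, and $U_{l-1}$ gives $\mathsf A_l$ the mass $y_l$. Including the fillers, their original masses in every mode are

$$\sqrt c\,y_l\qquad\text{and}\qquad(\sqrt c-1/\sqrt c)\,y_l=\theta\sqrt c\,y_l .$$

Since $\beta\ge4>\theta^{-2}$ and the tail symbol has mass $p/2\le1/4$, the array is separated.

The fillers of an unprocessed mode are intact, so each of its head symbols has mass at least $1/2$. The tail mass stays at least $(p/2)^{d-1}$, because $*$ always survives. Thus Lemma IV.1 applies throughout the run, and the mode-1 step changes nothing.

Number the other steps $l=1,\dots,d-1$ in the order in which they occur. We claim that after step $l$, the array $U_l$ has lost exactly the fraction $p/2$ of its mass, and every $U_j$ with $j>l$ is intact. The first step has no ties and deletes the tail symbol, so the claim holds for $l=1$.

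Suppose it holds for $l-1$. Since $U_{l-1}$ is a product array, its contribution to $\mathsf A_l$ has fallen by $py_l/2=y_l/\sqrt c$ in every unprocessed mode. Whichever mode comes next, $\mathsf A_l$ and $\mathsf B_l$ are therefore tied. Symbols of lower levels are lighter, and those of higher levels have their original, distinct masses.

By Lemma IV.1(d), $\phi_{\mathsf A_l}+\phi_{\mathsf B_l}=1$, and all heavier symbols survive. So the mass of $U_l$ is multiplied by $p/2+(1-p)=1-p/2$, and the later arrays are intact. This proves the claim.

The last of these steps alone loses

$$\theta\sqrt c\,y_{d-1}=\theta(\sqrt c-2)\beta^{d-3}\ge\tfrac{15}8\,\beta^{d-3}.$$

Only $U_1$, of mass 1, uses a tail symbol. Hence $\mathrm{OPT}^2\le1+\xi$, and taking $\xi\le7/8$ finishes the proof. ∎

### G. Proof of Theorem III.5

Use Construction 1 with $m=1$, $k=2$, $s=b$ and a gap $g'$ slightly larger than $g$. For $v\ge2$ we have $r_v=L+3b$ and $n_v=L^2+3b$. Choose $L$ so large that $N=L(L-1)\ge(q_v+1)b$ for all permitted counts. There are finitely many permitted count vectors, so it suffices to prove the limits below for each one.

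Write $\mathcal X_\tau$ for the lift, where $\tau=(\tau_2,\dots,\tau_d)$, and run the algorithm on a nearby tensor $\mathcal X'$. Realize the starting blocks as $M^{1/2}H_v$, and fix the Gaussian matrices $H_v$ outside a null set.

Let $P_1^0$ project onto the labels. For $v\ge2$, let $P_v^0$ project onto the sum of the anchor subspace, the coordinates of $*$, and the range of $H_v$ restricted to the symbols $0,1$. We take limits successively in the order

$$\mathcal X'\to\mathcal X_\tau,\qquad\tau_2\to0,\qquad\dots,\qquad\tau_d\to0 .$$

We claim that after the first $v$ limits, the iterate following step $v$ converges to

$$\mathcal X_{(0,\dots,0,\tau_{v+1},\dots,\tau_d)}\times_1P_1^0\cdots\times_vP_v^0 .\tag{5}$$

Convergence here means that the iterated limit superior of the distance is zero.

*Step 1.* Since $q_1\ge2L\ge n_1$, the Krylov space of $\mathcal X_\tau$ contains the label subspace. Using the same polynomial coefficients, the Krylov space of $\mathcal X'$ contains subspaces converging to it. So the captured energy tends to the sum of the $r_1$ largest eigenvalues. These are strictly separated from the others, and hence $P_1\to P_1^0$.

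*Step $v\ge2$.* By induction and Appendices C and D, the first $v-1$ limits send the Gram matrix to $M_0\oplus\tau_vD$, where $D=\operatorname{diag}(1,\dots,N)$. The matrix $M_0$ acts on the array and anchor coordinates, is positive definite, and does not depend on $\tau_v$. Since $q_v\ge r_v$, its own Krylov space is $\operatorname{range}P_v^0$.

The Krylov matrix of $M_0\oplus\tau_vD$ has full column rank almost surely. To see this, support the $b$ columns of $H_v$ on disjoint sets of $q_v+1$ padding coordinates. One minor is then a product of nonzero Vandermonde determinants, up to nonzero factors, so it is a nonzero polynomial in $H_v$. Changing $\tau_v>0$ only rescales this minor.

The Krylov space is therefore continuous at $M_0\oplus\tau_vD$. It follows that every limit point $P$ of $P_v$ is a valid output for that matrix.

The Krylov space of $M_0\oplus\tau_vD$ lies in the sum of $\operatorname{range}P_v^0$ and the padding subspace. Consequently, $P$ annihilates the part of the array subspace orthogonal to $\operatorname{range}P_v^0$, and the energy it captures is

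$$\operatorname{tr}(PP_v^0M_0)+O(\tau_v).$$

As $\tau_v\to0$, this Krylov space contains subspaces converging to $\operatorname{range}P_v^0$, whose dimension is at most $r_v$. So the captured energy is at least $\operatorname{tr}(P_v^0M_0)-o(1)$. Since $M_0$ is positive definite and commutes with $P_v^0$, this forces $PP_v^0\to P_v^0$. The mode-$v$ padding of the iterate tends to zero, which proves (5).

For $v=d$, the calculation in Appendix D shows that the limiting squared error is at least $c(g',1)^{d-1}$. The limiting value of $\mathrm{OPT}^2$ is at most $1+\xi'$, with $\xi'$ arbitrarily small. Bounded convergence turns these almost sure limits into limits in probability. Both OPT and the gaps are continuous in the tensor.

It remains to fix the parameters in order. Choose $g'-g$ and $\xi'$ small, then $\tau_d$, then $\tau_{d-1},\dots,\tau_2$, and finally a small open neighborhood of $\mathcal X_\tau$. ∎

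## References

[1] W. Qin, H. Wang, J. Hou, and J. Wang, "Accelerating large-scale regularized high-order tensor recovery," arXiv:2506.09594, 2025.

[2] L. De Lathauwer, B. De Moor, and J. Vandewalle, "A multilinear singular value decomposition," *SIAM J. Matrix Anal. Appl.*, 2000.

[3] N. Vannieuwenhoven, R. Vandebril, and K. Meerbergen, "A new truncation strategy for the higher-order singular value decomposition," *SIAM J. Sci. Comput.*, 2012.

[4] R. Minster, A. K. Saibaba, and M. E. Kilmer, "Randomized algorithms for low-rank tensor decompositions in the Tucker format," *SIAM J. Math. Data Sci.*, 2020.

[5] M. Fahrbach and M. Ghadiri, "A tight lower bound for the approximation guarantee of higher-order singular value decomposition," arXiv:2508.06693, 2025.

[6] R. A. Meyer, C. Musco, and C. Musco, "On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation," in *Proc. SODA*, 2024.

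[7] T. Chen, E. N. Epperly, R. A. Meyer, C. Musco, and A. Rao, "Does block size matter in randomized block Krylov low-rank approximation?" arXiv:2508.06486, 2025.

[8] N. Shao, "A structural bound for cluster robustness of randomized small-block Lanczos," arXiv:2507.10144, 2025.

[9] "Sharp bounds for cluster robustness of randomized small-block Lanczos methods," arXiv:2612.20030, 2026.

[10] E. Hallman, "A block bidiagonalization method for fixed-accuracy low-rank matrix approximation," *SIAM J. Matrix Anal. Appl.*, 2022.
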